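# Dimensionality Reduction onto a Prescribed Subspace Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Two disjoint subspaces of any dimension can be projected onto a plane in which they become two lines. We ask which configurations can be produced from $K$ subspaces that are not independent. For $K$ random $d$-dimensional subspaces of $\mathbb R^n$, we find a sharp threshold for every fixed target configuration. In high dimension, an orthonormal projection onto the target exists when $n/d$ exceeds the value of a small convex program, and does not exist below that value. A momentum iteration finds the projection, to any desired accuracy, throughout the feasible range. As a consequence, the best separation attainable with boundedly many projection vectors jumps at $n=Kd/2$, half the dimension needed for independence. Below this point, two classes must intersect or one must vanish. Above it, all classes can be placed more than $45^\circ$ apart, and we determine the optimal angle just above the jump.

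## 1 Introduction

Labeled data such as face images and motion trajectories are often modeled by one linear subspace per class. Arpit, Nwogu and Govindaraju [1] observed that a projection can keep such classes apart without keeping their dimensions: two disjoint subspaces collapse to two lines in the plane of a principal vector pair. They went on to propose $2K$ projection vectors for $K$ independent classes. Independence of $d$-dimensional classes in $\mathbb R^n$ requires $n\ge Kd$.

Other guarantees apply to dependent classes, but they either need many vectors or give no angular separation. Random projections preserve subspace geometry with a number of vectors of order $d$ [2, 3], and need at least $2d$ vectors to keep two classes disjoint. Reboredo et al. [4] design $\min\{K-1,d+1\}$ vectors that make the projected classes distinct, though not necessarily disjoint. To our knowledge, it has not been asked which configurations dependent classes can be collapsed into.

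In this paper, we answer that question for random classes. Each target $T$ has an explicit threshold $\kappa(T)$ for the ratio $n/d$ (Theorem 1). For example, when $n\ge(\frac12+\varepsilon)Kd$, two orthonormal vectors turn the classes into $K$ equally spaced lines. We then use the threshold to study the best attainable margin (Theorem 2), and give an algorithm that works down to the threshold.

The closest mathematical work is by Gerhold and Shalit [5]. They show that strong convergence of random matrices implies convergence of matrix ranges, and describe the Wigner and Haar limits through Lehner's formulas [6]. Our converse follows their principle. Belinschi, Collins and Nechita [7] treat the related problem of singular values in a uniformly random space of matrices. Convergence of matrix ranges does not itself give a collapse, because an arbitrarily small error in the projection can make a class fill the whole target space. We obtain exact projections by combining Popescu's Poisson kernel [8] with a spectral gap and a fixed point argument. The target that is optimal at the jump is the equi-isoclinic configuration of Lemmens and Seidel [9, 10].

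## 2 Preliminaries

Fix $K$ and let $n,d\to\infty$ with $n/d\to\lambda\in(1,\infty)$. Put $\delta=1/\lambda$. The classes $S_1,\dots,S_K$ are $d$-dimensional subspaces of $\mathbb R^n$, drawn uniformly and independently for each $n$. We realize $S_k$ as the range of an $n\times d$ matrix $X_k$ with independent $N(0,1/n)$ entries, and write $W_k=X_kX_k^T$. An *orthonormal projection* is a matrix $P\in\mathbb R^{m\times n}$ with $PP^T=I$. Its rows are the projection vectors.

**Definition 1 (Pattern and margin).** A pattern is a tuple $T=(T_1,\dots,T_K)$ of subspaces of some $\mathbb R^m$. Let $\Pi_k$ be the orthogonal projector onto $T_k$, and let $Q_k=I-\Pi_k$. If all $T_k$ are nonzero, the margin of $T$ is
$$\gamma(T)=\max_{i\ne j}\|\Pi_i\Pi_j\|.$$

As in [1], the margin is the cosine of the smallest angle between two classes, so smaller is better. It equals $1$ exactly when two classes share a nonzero vector.

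**Definition 2 (Threshold).** The threshold of a pattern is
$$\kappa(T)=\min\Big\{\Big\|\sum_kY_kY_k^T\Big\| \;:\; Y_k\in\mathbb R^{m\times m},\ \ Q_kY_k=Q_k,\ \ Y_kQ_k=Y_k\Big\}.\tag{1}$$

The constraints say that $Y_k^2=Y_k$ and $\ker Y_k=T_k$. Thus (1) is a convex program over oblique projectors, and it does not involve $n$ or $d$. The choice $Y_k=Q_k$ is feasible, and every feasible $Y_k$ has $\operatorname{tr}Y_kY_k^T\ge\operatorname{tr}Q_k$. Hence
$$\beta(T):=\frac1m\sum_k\operatorname{codim}T_k\ \le\ \kappa(T)\ \le\ \Big\|\sum_kQ_k\Big\|.\tag{2}$$
Both bounds are equalities when $\sum_kQ_k$ is a multiple of $I$.

We also need the limit of the matrices $W_k$. Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words in $1,\dots,K$. Let $\Omega$ be the empty word, and let $\ell_k$ prepend the letter $k$. Then $\ell_j^*\ell_k=\mathbf 1_{j=k}I$ and $\sum_k\ell_k\ell_k^*\preceq I$. Define
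$$x_k=\ell_k+\sqrt\delta\, I,\qquad w_k=x_kx_k^*.$$

**Fact 1.** Almost surely, every noncommutative polynomial $f$ satisfies
$$\tfrac1n\operatorname{tr}f(W)\to\langle\Omega,f(w)\Omega\rangle,\qquad \|f(W)\|\to\|f(w)\|.$$
The norm convergence also holds for polynomials with matrix coefficients of fixed size. The extreme singular values of $X_k$ tend to $1\pm\sqrt\delta$.

These statements are known. Strong asymptotic freeness of GOE and deterministic matrices [11, §4.2] applies because $X_k$ is a rescaled off-diagonal block of a GOE matrix. The limit of the $W_k$ is a free Poisson family with a faithful trace, and the $w_k$ are its standard Fock realization [12, Lecture 13]. Induction on word length shows that $\Omega$ is cyclic for the $w_k$, so this realization is the GNS representation and has the correct norms. For matrix coefficients see [5, Theorem 2.3], and for the singular values see [13].

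## 3 Proposed Approach

We choose the pattern first and then look for a projection that produces it. The following theorem says when one exists.

**Theorem 1.** *Let $T$ be a pattern in $\mathbb R^m$.*

*(a) If $\lambda>\kappa(T)$, then almost surely, for all large $n$, there is an orthonormal projection $P$ such that*
$$PS_k=T_k\quad\text{and}\quad P\,\Pi_{S_k}P^T\succeq\tfrac\delta4\,\Pi_k\qquad\text{for all }k,\tag{3}$$
*where $\Pi_{S_k}$ is the orthogonal projector onto $S_k$.*

*(b) Almost surely, the following holds for all $m$ and $T$ at once. If, along a subsequence, orthonormal projections $P^{(n)}\in\mathbb R^{m\times n}$ and subspaces $T_k^{(n)}$ satisfy $P^{(n)}S_k\subseteq T_k^{(n)}\to T_k$ for all $k$, then $\lambda\ge\kappa(T)$.*

*Proof.* Part (a) is proved with the algorithm in Section 3.2. For (b), work on the event of Fact 1. Pass to a further subsequence along which
$$\phi(f)=\lim_n P^{(n)}f(W)P^{(n)T}$$
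exists for every complex polynomial $f$. Fact 1 gives $\|\phi(f)\|\le\|f(w)\|$, so $\phi$ defines a map on the unital $C^*$-algebra generated by the $w_k$. As a limit of compressions, it is unital and completely positive.

By Arveson's extension theorem, $\phi$ extends to a unital completely positive map on all bounded operators on the complexification of $\mathcal F$. Every such map satisfies the Schwarz inequality $\phi(a)\phi(a)^*\preceq\phi(aa^*)$. Both results are in [14].

The inclusions imply $Q_k\phi(w_k)Q_k=0$. The Schwarz inequality then gives $Q_k\phi(x_k)=0$. Therefore $Z_k=-\delta^{-1/2}\phi(\ell_k)$ satisfies $Q_kZ_k=Q_k$, and
$$\sum_kZ_kZ_k^*\preceq\lambda\,\phi\Big(\sum_k\ell_k\ell_k^*\Big)\preceq\lambda I.$$
Put $Y_k=(\operatorname{Re}Z_k)Q_k$, taking real parts entrywise. These matrices are feasible in (1), and $\|[Y_1\cdots Y_K]\|\le\|[Z_1\cdots Z_K]\|\le\sqrt\lambda$. $\square$

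The inequality in (3) shows that the collapse is not obtained by nearly erasing the classes. A random orthonormal projection has $P\Pi_{S_k}P^T\approx\delta I$. Ours keeps at least a quarter of that energy in every direction of $T_k$.

We now optimize over patterns with nonzero classes, in any dimension. Define
$$\gamma_K(\lambda)=\inf\{\gamma(T):\kappa(T)<\lambda\}.$$
By part (a), margin at most $\gamma_K(\lambda)+\varepsilon$ is attained with a number of vectors independent of $n$ and $d$. By part (b) and compactness of Grassmannians, boundedly many orthonormal vectors cannot asymptotically beat $\gamma_K(\lambda')$ for any $\lambda'>\lambda$. So the monotone function $\gamma_K$ is exactly the best attainable margin at each of its continuity points.

**Theorem 2.** *Let $K\ge3$.*

*(a) If $\lambda<K/2$, then $\gamma_K(\lambda)=1$. In fact, almost surely, every linear map that gives the classes nonzero, pairwise disjoint images has rank at least $d-2n/K$.*

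*(b) If $\frac K2<\lambda<\frac K2+\frac1{K-1}$, then*
$$\gamma_K(\lambda)=\sqrt{\frac{K-2}{2(K-1)}}<\cos45^\circ.$$
*This margin is attained with $2^{K-2}$ vectors for every $\lambda>K/2$.*

*(c) If $K-1-\frac1{K-1}<\lambda<K-1$, then $\gamma_K(\lambda)=\frac1{K-1}$. If $\lambda>K-1$, then $\gamma_K(\lambda)=0$.*

*(d) If $h=K-\lambda$ lies in $(1,K/2)$, then*
$$\frac{h-1}{K-1}\le\gamma_K(\lambda)^2\le\Big\lfloor\frac{K}{\lfloor h\rfloor+1}\Big\rfloor^{-1}.$$
*In particular, $\gamma_K(\lambda)^2\sim1-\lambda/K$ when both $h$ and $K/h$ tend to infinity.*

*Almost surely, these lower bounds also hold asymptotically for all linear maps of rank $o(d)$ that annihilate no class, whether or not they are orthonormal.*

The proof uses two lemmas. The first is the usual dimension count for quotients of generic configurations (compare [15]).

**Lemma 1.** *Almost surely, every surjective linear map $P:\mathbb R^n\to\mathbb R^m$ with $1\le m<d$ satisfies $\beta(PS_1,\dots,PS_K)\le n/(d-m)$.*

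*Proof.* Fix $m$ and integers $e_k\le m$. The kernel of $P$ ranges over a manifold of dimension $m(n-m)$. For a given kernel, the subspaces $S_k$ with $\dim PS_k=e_k$ form a submanifold of codimension $(d-e_k)(m-e_k)$, or the empty set. If these codimensions sum to more than $m(n-m)$, then the tuples $(S_k)$ admitting such a kernel form a null set, being the image of a manifold of smaller dimension. Outside finitely many null sets, therefore,
$$mn\ge\sum_k(d-e_k)(m-e_k)\ge(d-m)\,m\beta.\qquad\square$$

The second lemma turns a bound on $\beta$ into a bound on the margin. Part (iii) is the usual relation between coherence and linear dependence, and part (iv) is the Welch bound [10, 16] with unequal dimensions allowed. For other dimension-counting bounds on packings, see [17].

**Lemma 2.** *Let $T$ be a pattern with nonzero classes, and write $\beta=\beta(T)$ and $\gamma=\gamma(T)$.*

*(i) If $\beta<K/2$, then $\gamma=1$.*

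*(ii) If $\beta<\frac K2+\frac1{K-1}$, then $\gamma^2\ge\frac{K-2}{2(K-1)}$.*

*(iii) If $\beta<K-1$, then $\gamma\ge\frac1{K-1}$.*

*(iv) In all cases, $\gamma^2\ge\frac{K-1-\beta}{K-1}$.*

*Proof.* Let $e_k=\dim T_k$ and $E=\sum_ke_k=m(K-\beta)$.

(i) Since $E>Km/2$, some pair has $e_i+e_j>m$.

(ii) We may assume $\gamma<1$. Then
$$\sum_{i<j}\operatorname{codim}(T_i+T_j)=\sum_{i<j}(m-e_i-e_j)=(K-1)\,m\,(\beta-K/2)<m.$$
Hence some unit vector $z$ lies in every $T_i+T_j$. On the invariant subspace $T_i+T_j$, the spectrum of $\Pi_i+\Pi_j$ lies in $[1-\gamma,1+\gamma]$. The reflections $R_k=2\Pi_k-I$ satisfy
$$R_iR_j+R_jR_i=4(\Pi_i+\Pi_j-I)^2-2I.$$
Therefore
$$0\le\Big\|\sum_kR_kz\Big\|^2\le K+\binom K2(4\gamma^2-2),$$
which rearranges to the claim.

(iii) Since $E>m$, there are $z_k\in T_k$, not all zero, with $\sum_kz_k=0$. Taking the inner product with a longest vector $z_i$ gives $\|z_i\|^2\le(K-1)\gamma\|z_i\|^2$.

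(iv) For $i\ne j$ we have $\operatorname{tr}\Pi_i\Pi_j\le\gamma^2e_i$. Thus
$$E^2/m\le\operatorname{tr}\Big(\sum_k\Pi_k\Big)^2\le E\big(1+(K-1)\gamma^2\big).\qquad\square$$

**Proof of Theorem 2.** The lower bounds on $\gamma_K$ follow from (2) and Lemma 2. For a linear map of rank $o(d)$, regarded as a map onto its image, Lemma 1 gives $\beta\le\lambda+o(1)$, so Lemma 2 applies again. If a map of rank $m<d$ gives nonzero disjoint images, then $K/2\le n/(d-m)$. This is the rank bound in (a), which is trivial for $m\ge d$. It remains to exhibit patterns.

For (b), we use the configuration of [9, 10]. Let $\sigma_x,\sigma_z$ be the real Pauli matrices. On $(\mathbb R^2)^{\otimes(K-2)}$ put
$$\Gamma_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I\quad(j\le K-2),\qquad\Gamma_{K-1}=\sigma_z^{\otimes(K-2)}.$$
These are anticommuting symmetric involutions of trace zero. Let $v_1,\dots,v_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex centered at the origin, and put $R_k=\sum_j(v_k)_j\Gamma_j$. Then $R_iR_j+R_jR_i=2\langle v_i,v_j\rangle I$ and $\sum_kR_k=0$. So $\Pi_k=(I+R_k)/2$ is a nonzero projector, and for $i\ne j$,
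$$\Pi_i\Pi_j\Pi_i=\frac{1+\langle v_i,v_j\rangle}2\,\Pi_i=\frac{K-2}{2(K-1)}\,\Pi_i.$$
Also $\sum_kQ_k=\frac K2I$, so $\kappa=K/2$.

For (c), the lines spanned by the $v_k$ have margin $\frac1{K-1}$ and $\sum_kQ_k=(K-1-\frac1{K-1})I$. The coordinate axes of $\mathbb R^K$ have margin $0$ and $\sum_kQ_k=(K-1)I$.

For (d), put $s=\lfloor h\rfloor+1$ and $q=\lfloor K/s\rfloor$. The bound is trivial if $q=1$. Otherwise let $Z,U$ be the clock and shift matrices on $\mathbb C^q$, and take the standard generalized Clifford unitaries
$$A_j=Z^{\otimes(j-1)}\otimes U\otimes I\quad\text{on }(\mathbb C^q)^{\otimes t},\qquad 1\le j\le t=\lceil K/q\rceil.$$
Each has $A_j^q=I$ and has $q$ nonzero eigenprojectors $E_{j,a}$. For $i\ne j$ and $0<r<q$, the power $A_j^r$ moves each eigenspace of $A_i$ to a different one. Expanding $E_{j,b}$ in powers of $A_j$ therefore gives $E_{i,a}E_{j,b}E_{i,a}=E_{i,a}/q$.

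Choose $K$ of these eigenspaces, including all those of $A_1,\dots,A_s$, and regard them as real subspaces. Their margin is at most $q^{-1/2}$, and $\sum_k\Pi_k\succeq sI$. By (2), $\kappa\le K-s<\lambda$. $\square$

### 3.1 Implementation

The matrices that send every $S_k$ into $T_k$ form the linear space
$$H=\{P\in\mathbb R^{m\times n}:Q_kPX_k=0\text{ for all }k\}.$$
Picking an arbitrary element of $H$ is not enough, since orthonormalizing its rows may distort the pattern. Algorithm 1 uses the solution of (1) to find an element whose rows are already almost orthonormal.

**Algorithm 1: Projection onto a prescribed pattern**

**Input:** $W_1,\dots,W_K$, a pattern $T$ with $\kappa(T)<\lambda$, and an iteration count $J$.

1. Solve (1) for $Y_1,\dots,Y_K$. Set $C=I-\delta\sum_kY_kY_k^T$.
2. Draw $G\in\mathbb R^{m\times n}$ with independent $N(0,1/n)$ entries. Set $P_{-1}=0$ and $P_0=C^{1/2}G$.
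3. For $j=0,\dots,J-1$, set
$$P_{j+1}=P_j-\sum_kY_k\big[P_jW_k-\delta(P_j-P_{j-1})\big].\tag{4}$$
4. Let $\hat P$ be the point of $H$ nearest to $P_J$ in Frobenius norm.

**Output:** $(\hat P\hat P^T)^{-1/2}\hat P$.

Recursion (4) has the form of Polyak's heavy-ball method, with a matrix as the momentum coefficient.

If only orthonormal bases $B_k$ of the classes are given, use $W_k=B_kG_k^TG_kB_k^T$, where the $G_k$ are fresh matrices distributed like $X_k$. By orthogonal invariance, these $W_k$ have the required law.

### 3.2 Justification

Fix the $Y_k$ of step 1 and write $\Psi(C)=\delta\sum_kY_kCY_k^T$. Since $\kappa(T)<\lambda$, there is $\theta\in(0,1)$ with $\Psi(I)\preceq\theta I$. Positivity of $\Psi$ gives $\|\Psi^j(C)\|\le\theta^j\|C\|$ for symmetric $C$.

Let $p$ be an operator into $\mathbb R^m$ from $\mathcal F$, or from a direct sum of copies of $\mathcal F$ on which the $\ell_k$ act diagonally. Define
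$$\Phi p=-\sqrt\delta\sum_kY_k\,p\,\ell_k^*.$$
The relations among the $\ell_k$ give
$$(\Phi p)\ell_k=-\sqrt\delta\,Y_kp,\qquad(\Phi p)(\Phi p)^*=\Psi(pp^*).\tag{5}$$
In particular, $\sum_j\Phi^jp$ converges. We first show that a matrix which nearly satisfies the constraints is close to $H$.

**Lemma 3.** *There is $c>0$ such that almost surely, for all large $n$ and all $P\in\mathbb R^{m\times n}$,*
$$c\operatorname{dist}(P,H)^2\le\sum_k\|Q_kPX_k\|_F^2.$$

*Proof.* Take any operators $\Lambda_k:\mathcal F\to\mathbb R^m$ with $Q_k\Lambda_k=\Lambda_k$. Put $u=\sum_kY_k\Lambda_k\ell_k^*$ and $p=\sum_{j\ge0}\Phi^ju$. Since $p=u+\Phi p$, equation (5) gives $p\ell_k=Y_k\Lambda_k-\sqrt\delta\,Y_kp$. Hence $Q_kpx_k=\Lambda_k$.

Thus $p\mapsto(Q_kpx_k)_k$ is onto the Hilbert space of such tuples, and its adjoint is bounded below. That is, for some $c>0$,
$$\Big\|\sum_k\Lambda_kx_k^*\Big\|_F^2\ge2c\sum_k\|\Lambda_k\|_F^2.$$
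Substituting $\Lambda_k=Q_kV_kx_k$, for arbitrary $V_k$, gives
$$\Big\|\sum_kQ_kV_kw_k\Big\|_F^2-2c\sum_k\operatorname{tr}(Q_kV_kw_kV_k^*)\ge0.$$
This says that a fixed self-adjoint matrix polynomial in the $w_k$ is positive semidefinite. By Fact 1, the same form with $W_k$ in place of $w_k$ is at least $-o(1)\sum_k\|V_k\|_F^2$.

Now take matrices $\Lambda_k=Q_k\Lambda_k\in\mathbb R^{m\times d}$, and set $V_k=\Lambda_k(X_k^TX_k)^{-1}X_k^T$. Then $V_kX_k=\Lambda_k$. Also $\|V_k\|_F=O(\|\Lambda_k\|_F)$, because the smallest singular value of $X_k$ tends to $1-\sqrt\delta>0$. For large $n$ we obtain
$$\Big\|\sum_k\Lambda_kX_k^T\Big\|_F^2\ge c\sum_k\|\Lambda_k\|_F^2.$$
So every nonzero singular value of the map $P\mapsto(Q_kPX_k)_k$ is at least $\sqrt c$. The kernel of this map is $H$. $\square$

**Proposition 1.** *Let $\kappa(T)<\lambda$ and $0<\varepsilon<1/2$. There is $J=O(\log(1/\varepsilon))$, with the constant depending on $T$ and $\lambda$, such that almost surely the following hold for all large $n$.*

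*(i) Algorithm 1 returns an orthonormal projection that maps each $S_k$ onto $MT_k$, for a single matrix $M$ with $\|M-I\|\le\varepsilon$.*

*(ii) For a suitable positive definite $C$ in step 2, the matrix $\hat P$ is itself an orthonormal projection and satisfies (3).*

*Proof.* Put $C_0=I-\Psi(I)\succeq(1-\theta)I$. Let $C$ range over the ball $\mathcal B$ of symmetric matrices with $\|C-C_0\|\le(1-\theta)/2$. Write
$$\Sigma(C)=\sum_{j\ge0}\Psi^j(C)=(\mathrm{id}-\Psi)^{-1}(C),$$
so that $\Sigma(C_0)=I$.

*Step 1: the recursion in the limit.* Let $g:\mathcal F^m\to\mathbb R^m$ read off the coefficient of $\Omega$ in each copy of $\mathcal F$. Then $gg^*=I$ and $g\ell_k=0$. Define
$$p_{-1}=0,\qquad p_0=C^{1/2}g,\qquad\Delta_j=\Phi^jp_0,\qquad p_j=\Delta_0+\dots+\Delta_j.$$
For $C=C_0$, the full series is the adjoint of the Poisson kernel of [8]. Since $p_j=p_0+\Phi p_{j-1}$, equation (5) gives
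$$p_jx_k=\sqrt\delta\,(p_j-Y_kp_{j-1}).\tag{6}$$
As $Y_k^2=Y_k$, it follows that $Y_kp_jx_k=\sqrt\delta\,Y_k\Delta_j$. Multiplying by $x_k^*$ and summing over $k$,
$$\sum_kY_kp_jw_k=-\Delta_{j+1}+\delta\sum_kY_k\Delta_j.$$
Thus $p_j$ obeys (4), with $g$ and $w_k$ in place of $G$ and $W_k$.

The operator $\Delta_j$ is supported on words of length $j$, and $\Delta_j\Delta_j^*=\Psi^j(C)$. Using this together with (6) and $Q_kY_k=Q_k$, we find, uniformly on $\mathcal B$,
$$\begin{aligned}
p_Jp_J^*&=\Sigma(C)+O(\theta^J),\\
Q_kp_Jw_kp_J^*Q_k&=\delta\,Q_k\Psi^J(C)Q_k=O(\theta^J),\\
p_Jw_kp_J^*&=\delta(I-Y_k)\Sigma(C)(I-Y_k)^T+O(\theta^{J/2}).
\end{aligned}\tag{7}$$

*Step 2: finite dimensions.* Fact 1 and concentration of Gaussian quadratic forms give, almost surely, for every polynomial $f$,
$$Gf(W)G^T\to\langle\Omega,f(w)\Omega\rangle I=gf(w)g^*.$$
For fixed $J$, the matrix $P_J$ is a finite sum of terms $AC^{1/2}Gf(W)$ with fixed $A$ and $f$. Hence $P_JP_J^T$ and $P_JW_kP_J^T$ converge to $p_Jp_J^*$ and $p_Jw_kp_J^*$, uniformly on $\mathcal B$.

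By Lemma 3 and the second line of (7), $\|\hat P-P_J\|_F=O(\theta^{J/2})$ for large $n$. Consequently, for large $n$ and all $C\in\mathcal B$,
$$\begin{aligned}
\hat P\hat P^T&=\Sigma(C)+O(\theta^{J/2}),\\
\hat PW_k\hat P^T&=\delta(I-Y_k)\Sigma(C)(I-Y_k)^T+O(\theta^{J/2}).
\end{aligned}\tag{8}$$
The implied constants do not depend on $J$ or $n$.

*Step 3: exact orthonormality.* Consider the continuous map on $\mathcal B$ given by
$$F(C)=C+(\mathrm{id}-\Psi)(I-\hat P\hat P^T)=C_0+(\mathrm{id}-\Psi)\big(\Sigma(C)-\hat P\hat P^T\big).$$
By (8), $F$ maps $\mathcal B$ into itself once $J$ and then $n$ are large. Brouwer's theorem gives a fixed point $C_*$. Since $\mathrm{id}-\Psi$ is invertible, $\hat P\hat P^T=I$ at $C=C_*$.

*Step 4: each class fills its target.* For both $C=C_0$ and $C=C_*$ we have $\Sigma(C)=I+O(\theta^{J/2})$. Since $(I-Y_k)\Pi_k=\Pi_k$,
$$(I-Y_k)(I-Y_k)^T\succeq(I-Y_k)\Pi_k(I-Y_k)^T=\Pi_k.$$
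The range of $\hat PW_k\hat P^T$ lies in $T_k$ because $\hat P\in H$. So (8) yields
$$\hat PW_k\hat P^T\succeq\big(\delta-O(\theta^{J/2})\big)\Pi_k.$$
Finally, $W_k\preceq\big((1+\sqrt\delta)^2+o(1)\big)\Pi_{S_k}$ and $(1+\sqrt\delta)^2<4$. For large $J$ and $n$, the matrix $\hat P$ therefore satisfies (3).

Taking $C=C_*$ proves (ii), and with it Theorem 1(a). Taking $C=C_0$ and $M=(\hat P\hat P^T)^{-1/2}$ proves (i). $\square$

### 3.3 Complexity

The size of program (1) depends only on $K$ and $m$. With $W_k$ stored in factored form, each pass of (4) takes $O(Kmnd)$ operations, and $O(\log(1/\varepsilon))$ passes suffice. The projection onto $H$ is a least squares problem whose condition number is bounded by Lemma 3. It can be solved exactly by elimination, or to accuracy $\eta$ by conjugate gradients in $O(Kmnd\log(1/\eta))$ operations. The constants depend on $T$ and $\lambda$.

## 4 Analysis of Examples

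The values in this section are computed from the theorems. We report no experiments.

### 4.1 Two lines at a prescribed angle

Let $T_1,T_2\subset\mathbb R^2$ be lines at angle $\varphi\in(0,\pi/2]$, with unit normals $q_1,q_2$. The feasible matrices in (1) are $Y_k=v_kq_k^T$ with $\langle v_k,q_k\rangle=1$. Put $V=[v_1\ v_2]$ and $N=[q_1\ q_2]$, so that the objective is $\|V\|^2$. With $\|\cdot\|_*$ denoting the nuclear norm,
$$2=\operatorname{tr}N^TV\le\|N\|_*\|V\|,\qquad\|N\|_*^2=2+2\sin\varphi.$$
Equality holds for $V=2N(N^TN)^{-1/2}/\|N\|_*$, which is feasible because $(N^TN)^{1/2}$ has equal diagonal entries. Hence
$$\kappa(T)=\frac2{1+\sin\varphi}.$$
For $\varphi<\pi/2$, this lies strictly between the bounds $1$ and $1+\cos\varphi$ in (2). So even for two classes, counting equations does not give the threshold, and oblique projectors are needed to reach it.

### 4.2 Many classes

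For $K$ equally spaced lines in the plane, $\sum_kQ_k=\frac K2I$, so $\kappa=K/2$. Together with Theorem 2(a), this shows that the number of vectors needed to keep $K\ge3$ classes disjoint falls from order $d$ to exactly two as $\lambda$ crosses $K/2$. Further vectors improve the angle from $180^\circ/K$ to the following optimal values.

| $K$ | Range of $\lambda$ | Optimal angle | Vectors used |
|---|---|---|---|
| 3 | $(3/2,\ 2)$ | $60^\circ$ | 2 |
| 4 | $(2,\ 7/3)$ | $54.7^\circ$ | 4 |
| 5 | $(5/2,\ 11/4)$ | $52.2^\circ$ | 8 |
| 10 | $(5,\ 46/9)$ | $48.2^\circ$ | 256 |

In the first row, every two of the original classes intersect, since $2d>n$. The projection removes these intersections and leaves three lines at $60^\circ$.

## 5 Conclusion

We found the sharp threshold at which $K$ random subspaces can be orthonormally projected onto any fixed configuration, and gave an algorithm that works whenever $n/d$ exceeds it. Separating the classes with boundedly many vectors needs only half the ambient dimension required for independence. At that point the best angle jumps from zero to more than $45^\circ$. Our results are asymptotic and concern uniformly random classes. They leave open the critical case $\lambda=\kappa(T)$, and a closed form for $\gamma_K$ between the intervals in Theorem 2(b) and (c).
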